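# The Price of Indivisible Mass: Minimax Regret of the Bandit Monge Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimal transport, a learner repeatedly chooses a coupling of two known marginals and observes a noisy evaluation of its unknown cost. Croissant (2026) stated a regret bound $\tilde O(T^{(q+4)/(2q+4)})$ for costs of regularity $q$, and asked whether the Monge problem, in which mass cannot be split, has the same difficulty. We show that it can be much harder. For Sobolev costs we determine its worst-case regret, up to logarithms, in all dimensions and for every smoothness above the continuity threshold. The exponent $(q+4)/(2q+4)$ is exactly the Monge exponent when $q\ge2$, and is unattainable when $q<2$. For Lipschitz costs and marginals in dimension $p$, reaching average regret $\varepsilon$ takes $\tilde O(\varepsilon^{-2-3p})$ rounds with couplings, but can take $\varepsilon^{-\Omega(2^p/\sqrt p)}$ rounds with maps. The lower bounds rest on a universality theorem: every set of couplings is approximately the set of all transport maps between some pair of marginals.

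## 1 Introduction

A stochastic bandit problem is specified by a set of actions $\mathbb A$ and a class of candidate objectives. Here the actions are probability measures, and the objective is $\langle c|\pi\rangle:=\int c\,\mathrm d\pi$ for an unknown cost $c$ in a known class $\mathcal C$. In round $t$, the learner picks $\pi_t\in\mathbb A$ and observes $C_t=\langle c|\pi_t\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The difficulty of the problem is measured by the *minimax regret*

$$
\mathscr R_T(\mathbb A,\mathcal C):=\inf_{\text{algorithms}}\ \sup_{c\in\mathcal C}\ \mathbb E\sum_{t=1}^T\Big(\langle c|\pi_t\rangle-\inf_{\pi\in\mathbb A}\langle c|\pi\rangle\Big).
$$

Algorithms may randomise and may depend on $T$.

For linear objectives in dimension $n$, optimism achieves regret $\tilde O(n\sqrt T)$ (Abbasi-Yadkori et al., 2011), and $O(\sqrt{nT\log|\mathbb A|})$ is possible with finitely many actions (see Russo and Van Roy, 2016). In a Hilbert space, $n$ is replaced by an effective dimension (Valko et al., 2013). Lower bounds for such kernel bandits are given by Scarlett et al. (2017) and Ma and Scarlett (2026).

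Croissant (2026) studied the case where $\mathbb A$ consists of all couplings of two marginals, which is Kantorovich's formulation of optimal transport. Theorem 5.3 of that paper states a regret bound $\tilde O(T^{(q+4)/(2q+4)})$ when the squared coefficients of the cost, beyond the first $n$ in a known basis, sum to order $n^{-q}$. Its Appendix G.2 leaves open the corresponding question for Monge's formulation:

> *How hard is it to learn optimal transport when mass may not be split?*

The method of that paper needs plans with square-integrable densities, and a plan carried by the graph of a map has no density.

### 1.1 Contributions

**1)** We show that the Monge problem is *universal*. By adjusting the masses of finitely many atoms, one can make the transport maps reproduce any prescribed finite set of couplings, and nothing else (Theorem 3.1). The worst-case Monge regret therefore equals the worst-case regret over arbitrary sets of couplings.

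**2)** We determine this regret for Sobolev costs, up to logarithmic factors (Theorem 5.1). The exponent $(q+4)/(2q+4)$ extends to maps precisely when $q\ge2$, and then cannot be improved. The upper bound comes from a multiscale regret bound for linear bandits in Hilbert spaces (Theorem 4.1).

**3)** We separate the two formulations. For Sobolev costs with $q\ge2$, splitting mass lowers the exponent on our hard marginals (Corollary 5.3). For Hölder costs, the worst-case exponents differ whenever the marginals have equal dimensions. The number of rounds needed is exponential in that dimension with couplings, and at least doubly exponential with maps (Theorem 5.4).

### 1.2 Organisation

Section 2 introduces the setting. Section 3 proves universality, Section 4 presents the multiscale bound, and Section 5 derives the worst-case rates. Longer proofs are in the appendices. None of them uses a result of Croissant (2026).

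## 2 Preliminaries

### 2.1 The Monge problem

Let $\mu$ and $\nu$ be probability measures on $[0,1]^{d_\mu}$ and $[0,1]^{d_\nu}$. Write

$$d:=d_\mu+d_\nu,\qquad d_-:=\min(d_\mu,d_\nu),\qquad d_+:=\max(d_\mu,d_\nu).$$

The set of their couplings is $\Pi(\mu,\nu)$. A *transport map* is a Borel map $S$ with $S_\#\mu=\nu$, and its plan is $\pi_S:=(\mathrm{Id},S)_\#\mu$. We denote the set of these plans by $\mathsf M(\mu,\nu)\subset\Pi(\mu,\nu)$.

All cost classes below are uniformly bounded and equicontinuous. For a radius $B>0$, the two main examples are:

- the Sobolev ball $\mathcal W^s$, for $s>d/2$, of restrictions to $[0,1]^d$ of functions with $\|c\|_{H^s(\mathbb R^d)}\le B$;
- the Hölder ball $\mathcal C^\alpha$, for $0<\alpha\le1$, of functions with $|c|\le B$ and $|c(z)-c(z')|\le B\|z-z'\|_\infty^\alpha$.

In a wavelet basis, the squared coefficients of $c\in\mathcal W^s$ have tails of order $n^{-2s/d}$. We therefore set $q:=2s/d>1$.

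### 2.2 The bandit Monge problem

We compare the worst-case regrets

$$
\mathscr R^{\rm M}_T(\mathcal C):=\sup_{\mu,\nu:\ \mathsf M(\mu,\nu)\ne\emptyset}\mathscr R_T(\mathsf M(\mu,\nu),\mathcal C),
\qquad
\mathscr R^{\rm K}_T(\mathcal C):=\sup_{\mu,\nu}\mathscr R_T(\Pi(\mu,\nu),\mathcal C).
$$

The learner knows the marginals. A Monge learner competes only with the best *map*, so a gap between the Monge and Kantorovich optima contributes nothing to its regret.

We use two standard facts. The second is the duality used, for example, by Bubeck et al. (2015).

**Lemma 2.1.** *Suppose that all mean costs lie in $[-b,b]$.*

*(i) Perturbing the mean of every action by at most $\delta$ changes the expected regret of any algorithm by at most $2\delta T+b\delta T^{3/2}$.*

*(ii) With finitely many actions, the minimax regret is the supremum of the optimal Bayesian regret over finitely supported priors.*

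*Proof.* For (i), the regret of a fixed trajectory lies in $[0,2bT]$ and changes by at most $2\delta T$. By Pinsker's inequality, the law of the trajectory changes by at most $\delta\sqrt T/2$ in total variation.

For (ii), part (i) lets us replace the class by a finite net of mean vectors. The achievable risk vectors then form a bounded convex subset of a finite-dimensional space, and the minimax theorem applies. ∎

If $\mu$ has no atoms, $\mathsf M(\mu,\nu)$ is weakly dense in $\Pi(\mu,\nu)$ (Santambrogio, 2015, Thm. 1.32). By Lemma 2.1(i), the two problems then have the same minimax regret. Any separation must therefore use atoms, as in the assignment of indivisible items.

Earlier work on transport with unknown costs treats couplings (Croissant, 2026) or a parametric semi-discrete model (Zhu and Ryzhov, 2023). The closest lower bounds we know are those for combinatorial bandits by Audibert et al. (2014) and Cohen et al. (2017), the latter including matchings. We use their change-of-measure argument.

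## 3 Universality of Transport Maps

A transport map between finitely supported measures solves a system of subset-sum equations. We choose masses that satisfy the equations of the desired maps and are otherwise generic. The statement is similar in spirit to the universality of three-way transportation polytopes (De Loera and Onn, 2006).

**Theorem 3.1.** *Let $\mu_0,\nu_0$ be finitely supported, let $\pi_1,\dots,\pi_L\in\Pi(\mu_0,\nu_0)$, and let $\eta>0$. There are finitely supported $\mu,\nu$ with rational masses whose transport maps are exactly $S_1,\dots,S_L$, where*

$$\sup_{c\in\mathcal C}|\langle c|\pi_{S_l}-\pi_l\rangle|\le\eta\qquad\text{for all }l.$$

*Moreover, $\operatorname{supp}\nu=\operatorname{supp}\nu_0$, and $\operatorname{supp}\mu$ lies within distance $\eta$ of $\operatorname{supp}\mu_0$.*

*Proof.* Let $X,Y$ be the supports of $\mu_0,\nu_0$, and let $\Omega:=X\times Y^L$, with elements $(x,y_1,\dots,y_L)$. Let $W\subset\mathbb R^\Omega$ be the space of signed measures whose $L$ marginals on $Y$ coincide. It is defined by rational linear equations. It contains the uniform measure and the glued measure

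$$w_0(x,y_1,\dots,y_L):=\mu_0(x)\prod_{l=1}^L\pi_l(y_l\mid x).$$

*Choice of masses.* For $E\subset\Omega$ and $y\in Y$, consider the linear form

$$F_{E,y}(w):=w(E)-w(\{y_1=y\}).$$

There are finitely many such forms. Hence, arbitrarily close to $w_0$, there is a strictly positive rational probability vector $w\in W$ with the following property: any $F_{E,y}$ that vanishes at $w$ vanishes on all of $W$.

Place the elements of $\Omega$ at distinct points of $[0,1]^{d_\mu}$, each close to its coordinate $x$. Let $\mu$ give them the masses $w$, and let $\nu$ be the common marginal of $w$ on $Y$. The coordinate maps $S_l:=y_l$ transport $\mu$ to $\nu$. Their plans are as close to the $\pi_l$ as we wish.

*No other map exists.* Let $S$ be a transport map, fix $y\in Y$, and put $E:=S^{-1}(y)$. Then $F_{E,y}(w)=0$, so $\mathbf 1_E-\mathbf 1\{y_1=y\}$ belongs to $W^\perp$. That space is spanned by the functions $\mathbf 1\{y_l=y'\}-\mathbf 1\{y_1=y'\}$. Consequently

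$$
\mathbf 1_E(x,y_1,\dots,y_L)=\sum_{l=1}^L g_l(y_l),
\qquad\text{where}\quad\sum_{l=1}^Lg_l(y')=\mathbf 1\{y'=y\}\ \text{ for all }y'\in Y.
$$

If two of the $g_l$ were non-constant, the first sum would take at least three values. So $\mathbf 1_E$ depends on at most one coordinate, say $y_{l(y)}$. The second identity then gives $E=\{y_{l(y)}=y\}$.

For $y\neq y'$, the sets $\{y_{l(y)}=y\}$ and $\{y_{l(y')}=y'\}$ are disjoint only if $l(y)=l(y')$. Thus $S$ is a coordinate map. ∎

**Corollary 3.2.** *For every $T$,*

$$\mathscr R_T^{\rm M}(\mathcal C)=\sup_{\mu,\nu}\ \sup_{\emptyset\ne\mathbb A\subset\Pi(\mu,\nu)}\mathscr R_T(\mathbb A,\mathcal C)\ \ge\ \mathscr R_T^{\rm K}(\mathcal C).$$

*The value of $\mathscr R^{\rm M}_T$ is unchanged if the marginals are required to be finitely supported.*

*Proof.* Each $\mathsf M(\mu,\nu)$ is one of the sets $\mathbb A$. Conversely, replace a given $\mathbb A$ by a finite net, round both coordinates to a fine grid, and apply Theorem 3.1. By Lemma 2.1(i), each step lowers the minimax regret by an arbitrarily small amount at most. ∎

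## 4 A Multiscale Regret Bound

By Corollary 3.2, an upper bound for maps must handle arbitrary sets of couplings. The usual bounds multiply an effective dimension by the entropy of the action set. This is wasteful here, because most of the dimensions come from fine spatial scales, where little entropy remains. The next theorem pairs each dimension only with the entropy left at its own scale.

**Theorem 4.1.** *Let $\mathbb A$ be a finite subset of the unit ball of a Hilbert space, with mean costs $\langle\theta,a\rangle$ for an unknown $\|\theta\|\le b$. Let $\{0\}=U_0\subset U_1\subset\dots\subset U_J$ be subspaces of dimensions $n_j$, with orthogonal projections $P_j$. Suppose that*

- *for $1\le j\le J$, the set $(I-P_{j-1})\mathbb A$ is covered by $e^{H_j}$ balls of radius $\varepsilon$;*
- *$\|(I-P_J)a\|\le\varepsilon$ for all $a\in\mathbb A$.*

*Then, with $\ell:=\lceil\log_2T\rceil$, the minimax regret is at most*

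$$2b(J+1)\varepsilon T+2\sum_{j=1}^J\sqrt{(1+b^2)(\ell+1)\,n_j\,(H_j+1)\,T}.$$

*Proof.* We use the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016), with one statistic of the optimal action per scale. Related compressions and chainings appear in Dong and Van Roy (2018) and Gouverneur et al. (2024).

The additional difficulty is that different scales can cancel in the feedback. We remove it by enlarging each $U_j$, by a logarithmic factor, so that it is invariant under a rounded covariance operator. Details are in Appendix A. ∎

## 5 Worst-case Regret

### 5.1 Sobolev costs

**Theorem 5.1.** *Let $s>d/2$, and define*

$$
\kappa:=\max\left\{\frac{2d}{s},\ \frac{d_-+2d_+}{s-d_-/2},\ \frac{3d_-}{s-d_+/2}\right\}.
$$

*Then, with constants depending only on $s,d_\mu,d_\nu,B$,*

$$T^{\frac{1+\kappa}{2+\kappa}}\ \lesssim\ \mathscr R^{\rm M}_T(\mathcal W^s)\ \le\ \tilde O\big(T^{\frac{1+\kappa}{2+\kappa}}\big).$$

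*Proof.* For the upper bound, we apply Theorem 4.1 to the wavelets whose supports carry substantial mass under both marginals (Appendix B.1). For the lower bound, we embed many multi-armed problems into one set of couplings and invoke Corollary 3.2 (Appendix C.1). ∎

Call the three terms $\kappa_1,\kappa_2,\kappa_3$. They correspond to different kinds of hard plan on a grid.

| Smoothness | Largest term | Hard plans |
|---|---|---|
| $s\ge d$ | $\kappa_1$ | occupy a constant fraction of the cells |
| $d/2+d_-/4\le s\le d$ | $\kappa_2$ | are sparse, on the full grid |
| $d/2<s\le d/2+d_-/4$ | $\kappa_3$ | are sparse, on a square subgrid |

Since $\kappa_1=4/q$, we obtain

$$\mathscr R^{\rm M}_T(\mathcal W^s)=\tilde\Theta\big(T^{\frac{q+4}{2q+4}}\big)\qquad\text{for }q\ge2.$$

For $1<q<2$ the exponent is strictly larger. For instance, it equals $(2q+5)/(4q+4)$ when $d_\mu=d_\nu$.

By Corollary 3.2, the upper bound also holds for the Kantorovich problem, with no assumption on the marginals. The lower bound shows that no analysis valid for all subsets of $\Pi(\mu,\nu)$ can improve on the exponent of Croissant (2026).

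### 5.2 The benefit of splitting mass

For comparison, we record an elementary discretisation bound for the full set of couplings.

**Lemma 5.2.** *Suppose that the supports of $\mu$ and $\nu$ are partitioned into $k_1$ and $k_2$ Borel cells, and that each $c\in\mathcal C$ oscillates by at most $\omega$ on every product of cells. Then*

$$\mathscr R_T(\Pi(\mu,\nu),\mathcal C)\lesssim\omega T+\sqrt{k_1k_2(k_1+k_2)\,T\log(1+k_1k_2)}.$$

The proof is in Appendix B.2.

**Corollary 5.3.** *Let $q\ge2$. For every $T$, there are finitely supported marginals such that*

$$
\mathscr R_T(\mathsf M(\mu,\nu),\mathcal W^s)\gtrsim T^{\frac{q+4}{2q+4}},
\qquad
\mathscr R_T(\Pi(\mu,\nu),\mathcal W^s)\le\tilde O\Big(T^{\frac{q+4}{2q+4}-\frac{d_-}{4s+4d}}\Big).
$$

*Proof.* Apply Theorem 3.1 to case 1 of Appendix C.1, where $h\asymp T^{-1/(2s+2d)}$ and the lower bound has order $h^{-d}\sqrt T$. The marginals lie in $O(h^{-d_\mu})$ and $O(h^{-d_\nu})$ clusters of arbitrarily small diameter. Lemma 5.2 therefore gives Kantorovich regret $\tilde O(h^{d_-/2}h^{-d}\sqrt T)$. ∎

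### 5.3 Hölder costs

For rougher costs we obtain a separation even when each problem has its own worst marginals.

**Theorem 5.4.** *Let $d_\mu=d_\nu=p$ and $0<\alpha\le1$. Put $M_p:=4p$ for $p\le9$, and $M_p:=\binom{p-2}{\lfloor p/2\rfloor-1}$ for $p\ge10$. Then*

$$
\mathscr R_T^{\rm K}(\mathcal C^\alpha)\le\tilde O\big(T^{1-\frac{\alpha}{2\alpha+3p}}\big),
\qquad
\mathscr R_T^{\rm M}(\mathcal C^\alpha)\gtrsim T^{1-\frac{\alpha}{2\alpha+M_p}}.
$$

*Proof.* The first bound is Lemma 5.2 on a grid of mesh about $T^{-1/(2\alpha+3p)}$. The lower bound with $4p$ is proved in Appendix C.1.

For the binomial coefficient, we index costs and couplings by polynomials over a finite field. Each cost integrates to exactly zero against every coupling except its own. Details are in Appendix C.2. ∎

Since $M_p\asymp2^p/\sqrt p$, the gap between the Monge exponent and $1$ is exponentially small in $p$.

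### 5.4 Fixed marginals

The hard marginals above depend on $T$. A single pair achieves the same exponents along a subsequence.

**Proposition 5.5.** *Let $T^\beta$ be the Monge lower bound of Theorem 5.1 or 5.4, for the corresponding class $\mathcal C$. There are countably supported $\mu,\nu$ such that $\mathscr R_T(\mathsf M(\mu,\nu),\mathcal C)\ge T^\beta/\log T$ for infinitely many $T$.*

*Proof.* We combine hard instances whose masses decrease so quickly that no map can move mass between them (Appendix C.3). ∎

## 6 Conclusion

The bandit Monge problem is as hard as learning over an arbitrary set of couplings. For Sobolev costs, this identifies its minimax exponent and shows that $(q+4)/(2q+4)$ is the correct value exactly when $q\ge2$. For Hölder costs, it separates maps from couplings, which answers the question of Croissant (2026).

The results have some limits. The upper bound in Theorem 5.1 goes through minimax duality and does not give an efficient algorithm. Theorem 3.1 uses a number of atoms exponential in the number of prescribed plans. We do not claim that the Hölder lower bound is tight, and we have not determined the worst-case Kantorovich exponent for Sobolev costs.

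## Appendix A. Proof of the Multiscale Bound

By Lemma 2.1(ii), we may fix a finitely supported prior on $\theta$. Let $a^*=a^*(\theta)$ be an optimal action. Thompson sampling draws $a_t$ from the posterior law of $a^*$, independently of $\theta$ given the past.

Write $\mathbb E_t$ for expectation given the past, and set

$$g:=\mathbb E_t\theta-\theta,\qquad\Sigma:=\mathbb E_t[a^*\otimes a^*],\qquad\|v\|_\Sigma^2:=\langle v,\Sigma v\rangle.$$

We suppress the dependence of $g$ and $\Sigma$ on $t$. The conditional regret in round $t$ is $\mathbb E_t\langle g,a^*\rangle$.

**Information.** Let $Z$ be a fixed function of $a^*$ with at most $e^H$ values. Then

$$\sum_{t=1}^T\mathbb E\,\big\|\mathbb E_t[g\mid Z]\big\|_\Sigma^2\le2(1+b^2)H.\tag{1}$$

Indeed, the means lie in $[-b,b]$, so the centred feedback of an action $a$ is $(1+b^2)$-sub-Gaussian under the posterior. By the Donsker–Varadhan inequality, $\langle\mathbb E_t[g\mid Z=z],a\rangle^2$ is at most $2(1+b^2)$ times the relative entropy of this feedback given $Z=z$, with respect to its unconditioned law.

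Averaging over $z$ and over $a=a_t$ turns the relative entropy into the conditional mutual information between $Z$ and $(a_t,C_t)$. By the chain rule, these informations sum in expectation to at most $H$. This proves (1).

**Invariant subspaces.** Fix $t$. The eigenvalues of $\Sigma$, including $0$, lie in $[0,1]$. Round each up to an element of $\{2^{-i}:0\le i\le\ell\}$. This gives an invertible operator $\tilde\Sigma$ with

$$\Sigma\preceq\tilde\Sigma\preceq2\Sigma+T^{-1}I.$$

Let $E_0,\dots,E_\ell$ be its spectral projections, and put $\tilde U_j:=\sum_iE_iU_j$. These subspaces are nested and invariant under $\tilde\Sigma$. Each contains $U_j$ and has dimension at most $(\ell+1)n_j$.

Let $\tilde P_j$ project orthogonally onto $\tilde U_j$, and set $Q_j:=\tilde P_j-\tilde P_{j-1}$. Then $Q_j$ is an orthogonal projection that commutes with $\tilde\Sigma$ and vanishes on $U_{j-1}$. In particular,

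$$\mathbb E_t\|Q_ja^*\|^2_{\tilde\Sigma^{-1}}=\operatorname{tr}(\tilde\Sigma^{-1}Q_j\Sigma Q_j)\le\operatorname{rank}Q_j\le(\ell+1)n_j.\tag{2}$$

**Decomposition of the regret.** Write $a^*=\sum_jQ_ja^*+(I-\tilde P_J)a^*$. The last term contributes at most $2b\varepsilon$ to the regret of the round.

Let $Z_j$ be the centre of a covering ball containing $(I-P_{j-1})a^*$, chosen by a rule that does not depend on $t$. Put $g_j:=\mathbb E_t[g\mid Z_j]$. We have $\|Q_j(a^*-Z_j)\|\le\varepsilon$ and $\|g-g_j\|\le2b$, so

$$\mathbb E_t\langle g-g_j,Q_ja^*\rangle=\mathbb E_t\langle g-g_j,Q_j(a^*-Z_j)\rangle\le2b\varepsilon.$$

By Cauchy–Schwarz, (2) and $\|g_j\|\le2b$,

$$\mathbb E_t\langle g_j,Q_ja^*\rangle\le\sqrt{(\ell+1)n_j\big(2\,\mathbb E_t\|g_j\|_\Sigma^2+4b^2/T\big)}.$$

Sum over $t$, and apply Jensen's inequality and (1). The total is at most $2\sqrt{(1+b^2)(\ell+1)n_j(H_j+1)T}$. Summing over $j$ proves Theorem 4.1. ∎

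## Appendix B. Upper Bounds

### B.1 Sobolev costs

Fix any $\mu,\nu$ and any non-empty $\mathbb A\subset\Pi(\mu,\nu)$.

**Wavelet coordinates.** Take an orthonormal basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$ made of sufficiently smooth tensor Daubechies wavelets. Let $j=j(\lambda)\ge0$ denote the level, with the scaling functions counted in level $0$. We use the following facts (Meyer, 1992).

- $\|c\|_{H^s}^2\asymp\sum_\lambda2^{2js}\langle c,\psi_\lambda\rangle_{L^2}^2$, and $\|\psi_\lambda\|_\infty\lesssim2^{jd/2}$.
- Each $\psi_\lambda$ is supported in a product $I_\lambda\times I'_\lambda$ of cubes of side $O(2^{-j})$.
- At each level, the cubes in either factor have bounded overlap, and each product is assigned $O(1)$ wavelets.

We discard wavelets whose supports miss $[0,1]^d$. As $s>d/2$, the expansion of $c$ converges uniformly. Thus $\langle c|\pi\rangle=\langle\theta,a(\pi)\rangle_{\ell_2}$, where

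$$\theta_\lambda:=2^{js}\langle c,\psi_\lambda\rangle_{L^2},\qquad a_\lambda(\pi):=2^{-js}\int\psi_\lambda\,\mathrm d\pi.$$

With $\rho_j:=2^{-j(s-d/2)}$, we have

$$|a_\lambda(\pi)|\lesssim\rho_j\min\{\mu(I_\lambda),\nu(I'_\lambda)\},\qquad\sum_{\lambda\text{ of level }j}|a_\lambda(\pi)|\lesssim\rho_j.\tag{3}$$

So $a(\mathbb A)$ is totally bounded, and $\|\theta\|,\|a(\pi)\|\lesssim1$. After rescaling by a constant, we may assume $\|a(\pi)\|\le1$. Restricting play to a finite $T^{-1}$-net inside $\mathbb A$ costs $O(1)$ regret.

**Heavy coordinates.** Fix $\varepsilon\in(0,1/2)$ and put $m_j:=\rho_j^2/\varepsilon^2$. Let $j_0$ be the least $j$ with $2^{-js}\le\varepsilon$. Let $j_1\ge j_0$ be the least $j$ with $\rho_j\le\varepsilon$. Then $j_1\lesssim\log(1/\varepsilon)$, $m_{j_0}\le2^{j_0d}$ and $m_{j_1}\gtrsim1$.

Call an index $\lambda$ of level $j\le j_1$ *heavy* if both $\mu(I_\lambda)$ and $\nu(I'_\lambda)$ are at least $1/m_j$. By bounded overlap, level $j$ has $O(N_j)$ heavy indices, where

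$$N_j:=\min\{m_j,2^{jd_-}\}\,\min\{m_j,2^{jd_+}\}.$$

By (3), the other coordinates of level $j$ have squared norm $O(\rho_j^2/m_j)=O(\varepsilon^2)$. All levels above $j_1$ together also have squared norm $O(\varepsilon^2)$. Hence the non-heavy part of every $a(\pi)$ has norm $O(\varepsilon\sqrt{j_1+1})$.

Let $V_j$ be the span of the heavy coordinates of levels at most $j$. We apply Theorem 4.1 to the chain $\{0\}\subset V_{j_0}\subset\dots\subset V_{j_1}$, with radius $C\varepsilon\sqrt{j_1+1}$ for a large constant $C$.

**Entropies.** Maurey's lemma (Pisier, 1981) states that the $\ell_1$ ball of radius $r$ in $\mathbb R^n$ is covered by $(2n+1)^k$ Euclidean balls of radius $r/\sqrt k$.

The heavy coordinates of levels $j,\dots,j_1$ number $\varepsilon^{-O(1)}$, and by (3) they have $\ell_1$ norm $O(\rho_j)$. Taking $k=\lceil m_j\rceil$, the step ending at $V_j$ has entropy $O(m_j\log(1/\varepsilon))$ for each $j>j_0$.

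For the first step we also cover the unit ball of $V_{j_0}$, whose dimension is $O(2^{j_0d})$. This gives entropy $O(2^{j_0d}\log(1/\varepsilon))$.

Since $m_j$ decreases, the product of dimension and entropy at any step is

$$\tilde O\Big(2^{2j_0d}+\max_{j\ge j_0}N_jm_j\Big).$$

**Optimisation.** As a function of real $j$, $\log_2(N_jm_j)$ is piecewise linear. Its successive slopes are $2d-2s$, then $d_-+2d-4s$, then $3d-6s<0$.

On the range $2^{-js}\le\varepsilon$, its maximum is therefore attained where $m_j$ equals $2^{jd}$, $2^{jd_+}$ or $2^{jd_-}$. At these three points, $N_jm_j$ equals $\varepsilon^{-\kappa_1}$, $\varepsilon^{-\kappa_2}$ and $\varepsilon^{-\kappa_3}$ respectively. The signs of the slopes also give the table in Section 5.1.

Finally, $2^{2j_0d}\lesssim\varepsilon^{-\kappa_1}$. The regret is thus $\tilde O(\varepsilon T+\varepsilon^{-\kappa/2}\sqrt T)$, and we take $\varepsilon\asymp T^{-1/(2+\kappa)}$. ∎

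### B.2 Proof of Lemma 5.2

Discard the cells of zero mass. Let $\mu_i,\nu_j$ be the normalised restrictions of the marginals to the remaining cells. For a non-negative matrix $P$ whose row and column sums are the cell masses, put

$$\pi_P:=\sum_{i,j}P_{ij}\,\mu_i\otimes\nu_j\in\Pi(\mu,\nu).$$

Any coupling with cell masses $P$ has cost within $\omega$ of that of $\pi_P$. The cost of $\pi_P$ is linear in $P$, so it suffices to play vertices of this polytope of matrices. A vertex is determined by its support, which has fewer than $k_1+k_2$ entries. There are thus at most $(1+k_1k_2)^{k_1+k_2}$ vertices.

In the notation of Appendix A, Cauchy–Schwarz on the range of $\Sigma$ gives

$$\mathbb E_t\langle g,a^*\rangle\le\sqrt{k_1k_2\ \mathbb E_t\|\mathbb E_t[g\mid a^*]\|_\Sigma^2}.$$

Inequality (1) requires only bounded means. Apply it with $Z=a^*$, and conclude by Lemma 2.1(ii). ∎

## Appendix C. Lower Bounds

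The following lemma is the argument of Audibert et al. (2014) and Cohen et al. (2017), in the form we need.

**Lemma C.1.** *Consider $m$ disjoint groups of $A\ge8$ cells. A hypothesis $z$ contains one cell from each group. Each available action $E$ contains at most one cell from each group, and has mean cost $-\Delta|E\cap z|$. Suppose that $\max_E|E\cap z|$ has mean at least $m/2$ for uniform $z$. If $\Delta^2T\le A/16$, the minimax regret is at least $m\Delta T/4$.*

*Proof.* Let $N_i$ count the rounds in which the action contains $z_i$, the cell of $z$ in group $i$. Let $\mathbb E_z^{-i}$ denote expectation when the contribution of group $i$ is removed from the feedback. The relative entropy of this law with respect to the true one is $\Delta^2\mathbb E_z^{-i}N_i/2$. By Pinsker's inequality,

$$\mathbb E_zN_i\le\mathbb E_z^{-i}N_i+\tfrac12T\Delta\sqrt{\mathbb E_z^{-i}N_i}.$$

The modified law does not depend on $z_i$, so the average of $\mathbb E_z^{-i}N_i$ over $z$ is at most $T/A$. The average of $\mathbb E_zN_i$ is then at most $T/8+T/8$. Hence the average regret is at least $\Delta(mT/2-mT/4)$. ∎

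### C.1 Grid instances

Fix a dyadic mesh $h\le1/8$. Choose $k_1$ centres of grid cubes in $[0,1]^{d_\mu}$, called rows, and $k_2$ in $[0,1]^{d_\nu}$, called columns. Partition the $k_1k_2$ cells arbitrarily into $m$ groups of size $A\ge8$, where $m\ge\max(k_1,k_2)$.

**Actions.** Call a set $E$ of cells *admissible* if it has at most one cell per group, at most $5m/k_1$ per row, and at most $5m/k_2$ per column. Let $\gamma$ put mass $1/(10m)$ on each cell of $E$. Write $\gamma_1,\gamma_2$ for its marginals and $|\gamma|$ for its total mass.

Let $\mu',\nu'$ be uniform on the rows and columns, each with total mass $1/2$. Then $\gamma_1\le\mu'$ and $\gamma_2\le\nu'$, so

$$\pi_E:=\gamma+(\mu'-\gamma_1)\otimes\delta_0+\delta_0\otimes(\nu'-\gamma_2)+|\gamma|\,\delta_{(0,0)}$$

is a coupling of $\mu'+\frac12\delta_0$ and $\nu'+\frac12\delta_0$. These marginals do not depend on $E$.

Now draw $z$ uniformly. Given $z_i$, the number of other cells of $z$ in its row has mean at most $k_2/A=m/k_1$. By Markov's inequality, and since $m/k_1\ge1$, that row holds more than $5m/k_1$ cells of $z$ with probability at most $1/4$. The analogous bound holds for its column.

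Deleting the cells in overloaded rows or columns therefore leaves an admissible subset of $z$ of mean size at least $m/2$.

**Costs.** Fix a smooth $\Phi$ with compact support in $(-1/2,1/2)^d$ and $\Phi(0)=1$. Put

$$c_z:=-a\sum_{i=1}^m\Phi\big((\cdot-z_i)/h\big).$$

This cost vanishes when either argument is $0$. So $\langle c_z|\pi_E\rangle=-\Delta|E\cap z|$, with $\Delta=a/(10m)$. Lemma C.1 gives

$$\text{minimax regret}\ \ge\ aT/40\qquad\text{whenever}\quad a^2T\le m^2A.\tag{4}$$

The bumps have disjoint supports. Hence $\|c_z\|_{H^s}\lesssim a\sqrt m\,h^{d/2-s}$ for integer $s\ge0$, and for all $s\ge0$ by interpolation. We may therefore take $a\asymp h^{s-d/2}/\sqrt m$ with every $c_z\in\mathcal W^s$. We use three choices of parameters.

| Case | $k_1$ | $k_2$ | $m$ | $A$ | order of $a$ |
|---|---|---|---|---|---|
| 1 | $h^{-d_\mu}$ | $h^{-d_\nu}$ | $h^{-d}/8$ | $8$ | $h^s$ |
| 2 | $h^{-d_\mu}$ | $h^{-d_\nu}$ | $h^{-d_+}$ | $h^{-d_-}$ | $h^{s-d_-/2}$ |
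| 3 | $h^{-d_-}$ | $h^{-d_-}$ | $h^{-d_-}$ | $h^{-d_-}$ | $h^{s-d_+/2}$ |

In case $i$, we have $m^2A\asymp a^{-\kappa_i}$. The largest dyadic $h\le1/8$ allowed by (4) gives $a\gtrsim T^{-1/(2+\kappa_i)}$. Corollary 3.2 now yields the lower bound of Theorem 5.1.

For $\mathcal C^\alpha$, use case 1 with $a\asymp h^\alpha$. When $d=2p$, this gives regret $\gtrsim T^{1-\alpha/(2\alpha+4p)}$. ∎

### C.2 Polynomial instances

We hide a very large multi-armed problem in a class of small approximate dimension, as Du et al. (2020) do for misspecified linear models. Here the corrections must also be Hölder continuous. We obtain them from restrictions of polynomials to random lines, a tool from low-degree testing (Rubinfeld and Sudan, 1996). We combine this with the classical series that turns an approximate idempotent into an exact one.

**Actions.** Let $D:=\lfloor p/2\rfloor-1$ and $n:=p-2-D$. Let $\mathbb F$ be a field with $Q$ elements, where $Q$ is a large power of two. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $n$ variables of total degree at most $D$. It has $Q^M$ elements, where $M:=\binom{p-2}{D}$.

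For $f\in\mathcal P$ and $u,v\in\mathbb F^n$, let $f_{u,v}$ be the univariate polynomial $\tau\mapsto f(u+\tau v)$. We identify it with its coefficient vector in $\mathbb F^{D+1}$.

We use the alphabet $\Lambda:=\mathbb F^n\times\mathbb F^{D+1}$, of size $Q^{p-1}$. Each $g\in\mathcal P$ defines a random pair of letters

$$\big((u,r),\ (v,\ r+g_{u,v})\big),$$

where $u,v,r$ are independent and uniform. Each of the two letters is uniform on $\Lambda$, whatever $g$ is. Let $\pi_g$ be the law of an independent sequence of such pairs, indexed by $i\ge0$. All the $\pi_g$ have the same two marginals.

**Costs.** Given $f\in\mathcal P$ and a pair of letters $((u,r),(v,r'))$, let $k$ be the number of zeros in $\mathbb F$ of $f_{u,v}-(r'-r)$. Either $k\le D$ or $k=Q$. Set

$$\varphi:=\frac kQ\in[0,1],\qquad\chi:=\frac{k(Q-k)}{Q(Q-1)}\in\Big[0,\frac DQ\Big].$$

Let $G$ be the fraction of $\mathbb F^n$ on which $f=g$. The points $u+\tau v$ are uniform and pairwise independent. Under $\pi_g$, therefore,

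$$\mathbb E\varphi=G,\qquad\mathbb E\chi=G(1-G).$$

If $f=g$, then $G=1$. Otherwise $G\le D/Q<1/2$, by the Schwartz–Zippel lemma.

Write $\varphi_i,\chi_i$ for these quantities at position $i$, and define

$$F_f:=\frac12+\Big(\varphi_0-\frac12\Big)\sum_{i\ge0}\binom{2i}{i}\chi_1\cdots\chi_i.$$

The $i$-th term of the sum is at most $(4D/Q)^i$. For $Q\ge8D$, the series converges uniformly and $|F_f|\le3/2$. By independence and the identity $\sum_i\binom{2i}ix^i=(1-4x)^{-1/2}$,

$$\int F_f\,\mathrm d\pi_g=\frac12+\frac{G-1/2}{\sqrt{1-4G(1-G)}}=\frac12+\frac{G-1/2}{|2G-1|}=\mathbf 1\{f=g\}.\tag{5}$$

**Embedding in the cube.** Let $K:=\lceil Q^{(p-1)/p}\rceil\le Q$, and take $Q$ so large that $4D/Q\le1/(2K)$. Fix an injection $e:\Lambda\to\{0,\dots,K-1\}^p$. Identify a sequence of letters $(\lambda_i)$ with the point

$$\sum_{i\ge0}2e(\lambda_i)(2K)^{-i-1}\in[0,1]^p.$$

Suppose two sequences of pairs first differ at position $i$. Their images are at distance at least $(2K)^{-i-1}$. Their values of $F_f$ differ by at most

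$$\sum_{l\ge i}(4D/Q)^l\le2(2K)^{-i}\le2(2K)^{-i\alpha}.$$

So $F_f$ is $\alpha$-Hölder on the embedded set, with constant at most $2(2Q)^\alpha$.

Put $\Delta:=B/(2(2Q)^\alpha)$. By McShane's extension theorem and truncation, $-\Delta F_f$ extends to a cost $c_f\in\mathcal C^\alpha$. By (5),

$$\langle c_f|\pi_g\rangle=-\Delta\,\mathbf 1\{f=g\}.$$

Apply Lemma C.1 with $m=1$ and $A=Q^M$. Take the least sufficiently large power of two $Q$ with $\Delta^2T\le Q^M/16$, so that $Q\lesssim T^{1/(M+2\alpha)}$. The regret is at least $\Delta T/4\gtrsim T^{1-\alpha/(2\alpha+M)}$. Corollary 3.2 completes the proof of Theorem 5.4. ∎

### C.3 Proof of Proposition 5.5

We construct finitely supported pairs $(\mu_k,\nu_k)$, called blocks, together with weights $w_k$. The $k$-th pair lies in the cubes $[4^{-k},2\cdot4^{-k}]^{d_\mu}$ and $[4^{-k},2\cdot4^{-k}]^{d_\nu}$. The marginals are $\sum_kw_k\mu_k/Z$ and $\sum_kw_k\nu_k/Z$, where $w_1=1$ and $Z:=\sum_kw_k\le2$.

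Suppose $w_k$ has been chosen. Rescaling, and multiplication by a fixed smooth cutoff, are bounded operations on Sobolev and Hölder spaces. So there is $B_k>0$ with the following property. For every cost $c$ in the ball of radius $B_k$, and every $Z\in[1,2]$, the class $\mathcal C$ contains a cost equal to the rescaled $Zc/w_k$ on the $k$-th product cube and to zero on all the others.

Our lower bounds hold for every positive radius. We can therefore choose a horizon $T_k>T_{k-1}$ and a finitely supported pair whose Monge regret, at radius $B_k$, is at least $T_k^\beta/\log T_k$. Let $(\mu_k,\nu_k)$ be its rescaled copy.

Let $\gamma_k$ be the least positive number among the atom masses of $\mu_k$ and the differences $|\mu_k(E)-\nu_k(\{y\})|$, over all sets $E$ and atoms $y$. Require $\sum_{l>k}w_l<w_k\gamma_k$.

We claim that every transport map acts block by block. Suppose that the blocks before $k$ exactly fill their own targets. Each source atom of block $k$ outweighs all later targets together, so it must go to a target of block $k$. The remaining deficit of such a target can be filled only by later blocks, so it is less than $w_k\gamma_k/Z$. By the definition of $\gamma_k$, the deficit is zero. This proves the claim by induction.

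Conversely, any choice of maps for the blocks is a transport map. For the costs above, the other blocks affect neither the feedback nor the regret. Hence the regret at horizon $T_k$ is at least $T_k^\beta/\log T_k$ for every $k$. ∎
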